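# Stability of Large Resource Consumption Networks with Leaders

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask when a large and heterogeneous population consumes a renewable resource in a globally stable way. The known stability theorems for the $n$-agent consumption model require influence to be exactly balanced at every agent. We show that large populations with reciprocal ties need no such balance. Suppose that the ties are symmetric and of comparable strength, that social orientations and scarcity thresholds lie in fixed positive ranges, and that ecological attributions are i.i.d. with a finite fourth moment. If the largest net-influence is $o(n)$, then on any connected graph the system is globally asymptotically stable with probability tending to one. When the attributions have unbounded support, this condition is also necessary. Reciprocity cannot simply be dropped: for non-constant attributions, a directed ring with a single leader of net-influence one is unstable with probability tending to one. The stability proof rests on a deterministic margin that is uniform in the number of agents and in the total attribution, once the latter is at least one.

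## I. Introduction

Whether a community's use of a resource settles down or swings between scarcity and excess depends on who imitates whom. Manzoor, Rovenskaya and Muhammad [2] modeled this by coupling a logistic resource to agents who respond both to the stock and to their neighbors. Manzoor's thesis [3] exhibits a two-agent limit cycle numerically and poses the general network as an open problem.

Two global stability theorems are available for $n$ agents. Ruf, Hale, Manzoor and Muhammad [1] treat leaderless networks, in which each agent exerts exactly as much influence as she receives. Hale et al. [4] assume a system of inequalities which, when summed, forces a similar exact balance with different weights. Each hypothesis amounts to $n-1$ equations on the parameters. It is observed in [1] that scale-free and small-world graphs can be made leaderless, but on an undirected graph this requires each agent's social orientation to be proportional to her degree. These results leave open whether an untuned society is stable.

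This paper answers that question for large networks with symmetric ties of comparable strength. Orientations and thresholds are arbitrary within fixed positive ranges, and attributions are i.i.d. with a finite fourth moment. Let $\ell$ be the largest net-influence of an agent, so that leaderlessness means $\ell=0$. For attributions with unbounded support, we prove that

$$\mathbb P(\text{global asymptotic stability})\to1\quad\Longleftrightarrow\quad \ell/n\to0 .$$

Sufficiency holds for bounded attributions as well, and it involves no spectral gap or mixing time. For directed networks we give a sufficient condition involving the mixing time, and we show by example that small net-influence is not enough.

The condition $\ell=o(n)$ is familiar from the wisdom of crowds in linear opinion dynamics, studied by Golub and Jackson [5] and by Bullo, Fagnani and Franci [6]. In particular, [6] shows that on undirected graphs the absence of a prominent individual keeps every agent's share of influence small at all times. Here the network sits inside a nonlinear feedback loop whose gain grows like $n$. The Lyapunov function of [1], used as in the Popov criterion [7], certifies an imbalance of order $1/n$, whereas random attributions typically create one of order $n^{-1/2}$ or more. The main step is therefore a global stability margin that does not shrink as the gain grows.

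The paper proceeds as follows. Section II states the model. Section III proves the deterministic margin, and Section IV applies it to large networks. Section V treats unstable networks, including the star and the ring. Sections VI and VII discuss the results and conclude.

## II. System Dynamics

### A. The Socio-Ecological System

We use the non-dimensionalized model of [1], [2]. The resource $x>0$ and the consumption efforts $y_i\in\mathbb R$ of $n\ge2$ agents obey

$$\dot x=x\Big(1-x-\sum_{i}y_i\Big),\qquad \dot y_i=a_i(x-\rho_i)+\sigma_i\sum_j\omega_{ij}(y_j-y_i).\tag{1}$$

Here $a_i>0$ is the ecological attribution of agent $i$, $\sigma_i>0$ is her social orientation, and $\rho_i$ is her scarcity threshold. In the notation of [1], $a_i=b_i(1-\nu_i)$ and $\sigma_i=b_i\nu_i$. The weights satisfy $\omega_{ij}\ge0$, $\omega_{ii}=0$ and $\sum_j\omega_{ij}=1$. The following holds throughout.

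**Assumption 1.** The graph of the weights $\omega_{ij}$ is strongly connected, and $\rho_i\in(0,2)$ for all $i$. $\triangle$

Let $L=\operatorname{diag}(\sigma)(I-[\omega_{ij}])$. Zero is a simple eigenvalue of $L$, with right eigenvector $\mathbf 1$ and a positive left eigenvector $\pi$. All other eigenvalues have positive real part.

### B. Influence and Leadership

The net-influence of agent $j$, and the largest net-influence, are

$$\ell_j=\sum_i\sigma_i\omega_{ij}-\sigma_j=-(L^T\mathbf 1)_j,\qquad \ell=\max_j\ell_j .$$

Agent $j$ is a leader if $\ell_j>0$. The $\ell_j$ sum to zero, so the network is leaderless exactly when $\ell=0$.

For $\kappa\ge1$, we call the network *$\kappa$-reciprocal* if

$$\omega_{ij}=g_{ij}/g_i,\qquad g_{ij}=g_{ji}\in\{0\}\cup[1,\kappa],\qquad g_i=\textstyle\sum_jg_{ij}.$$

Any connected undirected graph in which each agent weighs her neighbors equally is $1$-reciprocal.

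## III. Global Asymptotic Stability of Networks with Leaders

This section is deterministic. The letter $C$ denotes absolute constants. The symbol $C_*$ denotes constants that may depend on the system and the initial state, but not on time.

### A. Equilibrium

**Lemma 1.** *Solutions of (1) with $x(0)>0$ exist for all $t\ge0$. There is a unique equilibrium $(x^*,y^*)$ with $x^*>0$, and $x^*=\sum_i\pi_ia_i\rho_i/\sum_i\pi_ia_i$.*

*Proof.* Since $e^{-Lt}$ is stochastic and $x>0$, we have $y_i(t)\ge-C_*(1+t)$. On bounded time intervals this bounds $x$ from above, then $|y|$, and then $\log x$ from below.

At an equilibrium, $(Ly)_i=a_i(x-\rho_i)$ for all $i$. This is solvable exactly when $x=x^*$, and it determines $y$ up to a multiple of $\mathbf 1$. The equation $\mathbf 1^Ty=1-x^*$ fixes that multiple. ∎

In particular $\min_i\rho_i\le x^*<2$. Global asymptotic stability will refer to the full state, on $(0,\infty)\times\mathbb R^n$.

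### B. Transformed Aggregate Dynamics

Let $K=\mathbf 1^Ta$ be the total attribution, and set

$$z=\log\frac{x}{x^*},\quad \phi=x-x^*,\quad p=\frac{\pi^T(y-y^*)}{\pi^Ta},\quad \xi=y-y^*-pa,\quad d=\frac{\mathbf 1^T\xi}{K}.$$

Then (1) becomes

$$\dot z=-\phi-K(p+d),\qquad \dot p=\phi,\qquad \dot\xi=-L\xi-pLa.\tag{2}$$

Both $\xi$ and $La$ lie in $\pi^\perp$, on which $-L$ is Hurwitz. Hence $d$ is the response to $p$ of a stable linear system, with impulse response and transfer function

$$k(t)=-\tfrac1K\mathbf 1^Te^{-Lt}La,\qquad H(s)=-\tfrac1K\mathbf 1^T(sI+L)^{-1}La .$$

We write $(k*p)(t)=\int_0^\infty k(\tau)p(t-\tau)\,d\tau$.

By a Schur complement, the Jacobian at the equilibrium has characteristic polynomial $s^{-1}\det(sI+L)\Delta(s)$, where

$$\Delta(s)=s^2+x^*s+x^*K\big(1+H(s)\big).\tag{3}$$

Its eigenvalues in the closed right half-plane are therefore the zeros of $\Delta$ there.

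Let $\Sigma$ be the closed sector $|\arg s|\le2\pi/3$, including the origin. Define the *imbalance* $\varepsilon=\min(\varepsilon_1,\varepsilon_2)$ by

$$\varepsilon_1=\sup_{s\in\Sigma}|(1+s)H(s)|,\qquad \varepsilon_2=|k(0)|+\int_0^\infty\big(|k|+|\dot k|\big)\,dt,$$

with $\varepsilon_1=\infty$ if $H$ has a pole in $\Sigma$. Leaderless networks have $\varepsilon=0$. In all cases

$$|H(s)|\le\varepsilon\quad\text{and}\quad|sH(s)|\le\varepsilon\qquad\text{for }\operatorname{Re}s\ge0.\tag{4}$$

We also use the elementary bound

$$|s+\lambda|\ge(|s|+\lambda)/2\qquad\text{for }s\in\Sigma,\ \lambda\ge0.\tag{5}$$

### C. Bounds on Trajectories

Introduce $q=-\dot z/K$ and $u=q-d=p+\phi/K$. By (2),

$$\dot z=-Kq,\qquad \dot u=x(1-u-d)-x^*,\qquad \dot p=K(u-p).\tag{6}$$

Let $\Phi(z)=x^*(e^z-1-z)$, so that $\Phi'(z)=\phi$. The first lemma bounds a trajectory in terms of $d$, uniformly in $K$.

**Lemma 2.** *Let $K\ge1$, and consider a solution on an interval $J$ in one of two cases:*

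*(i) $J=[0,t_1]$ and $B=1+|u(0)|+|p(0)|+\sqrt{2\Phi(z(0))/K}$;*

*(ii) $J=\mathbb R$, $(z,y)$ is bounded, and $B=1$.*

*Suppose that $|d|\le D$ on $J$, and put $M=B+3D$. Then on $J$,*

$$u\le B+D,\qquad |p|\le M,\qquad |z+p|/K\le6M^2/x^*.$$

*Proof.* By (6), $\dot u\le-x^*$ whenever $u\ge1+D$. This gives $u\le B+D$; in case (ii), a violation would make $u$ unbounded in backward time. The last equation of (6) then gives $p\le B+D$.

We record a fact about case (ii). If $z$ does not change sign on some interval $(-\infty,t]$, then $p$ is monotone and bounded there, so $\phi$ is integrable. Barbalat's lemma [7] gives $z\to0$ and then $\dot z\to0$ as time tends to $-\infty$. Hence $p+d\to0$, and $p(-\infty)\ge-D$.

Now let $E=\Phi(z)/K+(p+D)^2/2$. While $z<0$,

$$\dot E=-\phi^2/K+\phi\,(D-d)\le0 .$$

Consider the left endpoint of a maximal interval on which $z<0$. If it is the initial time in case (i), then $\sqrt{2E}\le B+D$ there. If it is any other finite time, then $z=0$ and $\dot z\le0$ there. In that case $p+d\ge0$, so $0\le p+D\le B+2D$. If the endpoint is $-\infty$, the same holds in the limit, by the fact above. Therefore

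$$2E\le(B+2D)^2\qquad\text{whenever }z<0 .$$

In particular $p\ge-M$ whenever $z<0$. Since $p$ is nondecreasing while $z\ge0$, the bound $p\ge-M$ holds on all of $J$. For a stretch with $z\ge0$ reaching back to the start of $J$, use $p(0)\ge-B$ or $p(-\infty)\ge-D$.

Finally, for $z<0$ we have $x^*(|z|-1)\le\Phi(z)\le KM^2/2$. For $z\ge0$ we have $x^*z\le\phi=K(u-p)\le2KM$. Thus $|z+p|/K\le1+M+2M^2/x^*\le6M^2/x^*$, because $M\ge1$ and $x^*<2$. ∎

The next lemma bounds $d$ in terms of the trajectory. Fast variations of $p$ are limited because $\dot p\ge-x^*$, and slow variations are limited because $p+d$ has a bounded primitive. This interpolation is in the spirit of the one-sided Tauberian lemmas of Landau, Hardy and Littlewood [8].

**Lemma 3.** *Let $\varepsilon\le1/4$. Let $p$ be locally Lipschitz on $(-\infty,t_1]$, with $|p|\le M$ and $\dot p\ge-x^*$. Suppose that $p+k*p=\dot Z$ with $|Z|\le N$. Then for every $T>0$,*

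$$|k*p|\le C\varepsilon\,(M+x^*T+N/T).$$

*Proof.* If $\varepsilon=\varepsilon_2$, then $|k*p|\le\varepsilon M$. Suppose that $\varepsilon=\varepsilon_1$. By (5), $|H|\le2\varepsilon\le1/2$ on $\Sigma$. Let $\chi(\zeta)=(1+3\zeta)/(1+\zeta)^3$, so that $1-\chi(\zeta)=\zeta^2(3+\zeta)/(1+\zeta)^3$. Define kernels $\alpha,\beta$ by their Laplace transforms

$$\hat\alpha(s)=H(s)\frac{1-\chi(sT)}{s},\qquad \hat\beta(s)=\frac{sH(s)\chi(sT)}{1+H(s)} .$$

These are strictly proper rational functions with no poles in $\Sigma$, so the kernels decay exponentially. The identity $H=s\hat\alpha+(\hat\beta/s)(1+H)$ and integration by parts give

$$k*p=\alpha*\dot p+\beta*Z.\tag{7}$$

Suppose that a rational function $R$ satisfies $|R(\zeta)|\le|\zeta|/(1+|\zeta|)^2$ on $\Sigma$. Then its inverse Laplace transform is bounded by $C\min(1,t^{-2})$. To obtain $Ct^{-2}$, take the inversion contour to be $\partial\Sigma$, where $|e^{\zeta t}|=e^{-|\zeta|t/2}$, and use $|R|\le|\zeta|$. To obtain $C$, take the boundary of $\Sigma\cap\{|\zeta|\ge1/t\}$ and use $|R|\le1/|\zeta|$.

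By (5), both $T^{-1}\hat\alpha(\zeta/T)$ and $T\hat\beta(\zeta/T)$ are bounded on $\Sigma$ by $C\varepsilon|\zeta|/(1+|\zeta|)^2$. Hence

$$|\alpha(t)|+T^2|\beta(t)|\le C\varepsilon\min(1,T^2/t^2).$$

On any interval of length $T$,

$$\int|\dot p|\le\int(\dot p+2x^*)\le2M+2x^*T.$$

Summing over consecutive intervals gives $|\alpha*\dot p|\le C\varepsilon(M+x^*T)$. Also $|\beta*Z|\le C\varepsilon N/T$. The claim follows from (7). ∎

### D. Global Stability

**Theorem 1.** *There is an absolute constant $c_0>0$ such that, under Assumption 1, the equilibrium of (1) is globally asymptotically stable whenever $K\ge1$ and $\varepsilon\le c_0x^*$.*

*Proof.* Take $c_0\le1/72$, so that $\varepsilon\le1/36$. One more restriction on $c_0$ is made in Step 2.

*Step 1: local stability.* We claim that for real $\Omega$,

$$|x^*KH(i\Omega)|<|x^*K-\Omega^2+ix^*\Omega| .$$

If $\Omega^2\le x^*K/2$, the right side is at least $x^*K/2$. Otherwise it is at least $x^*|\Omega|>(x^*)^2K/(2|\Omega|)$. In both cases the claim follows from (4). By Rouché's theorem, $\Delta$ has no zeros in the closed right half-plane.

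*Step 2: solutions are bounded.* Extend $p$ to negative times by a linear ramp from $0$ to $p(0)$ with slope of modulus $x^*$, preceded by zero. Then $d=k*p+d_0$ for $t\ge0$, where $d_0$ decays exponentially.

Fix $t_1$, let $D=\max_{[0,t_1]}|d|$, and take $B$ and $M$ from Lemma 2(i). For $t\ge0$, (2) gives

$$p+k*p=-(\dot z+\dot p)/K-d_0 .$$

So $p+k*p$ has a primitive bounded on $(-\infty,t_1]$ by $6M^2/x^*+C_*$. Lemma 3 with $T=M/x^*\ge1/2$ yields

$$D\le C_*+C_1\varepsilon(B+3D),\tag{8}$$

where $C_1$ is absolute. Choose $c_0\le1/(12C_1)$, so that $C_1\varepsilon\le1/6$. Then $D$ is bounded independently of $t_1$. By Lemma 2, $p$ and $z$ are bounded, and hence so is $\xi$.

*Step 3: an absolute bound.* Every point of the $\omega$-limit set lies on a bounded solution defined on $\mathbb R$. For such a solution $d=k*p$ exactly, and $-(z+p)/K$ is a primitive of $p+k*p$. The argument for (8), now with Lemma 2(ii) and $D=\sup_{\mathbb R}|d|$, gives $D\le(1+3D)/6$. Thus $D\le1/3$ and $M\le2$, so

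$$q=u+d\le5/3,\qquad q=p+d+\phi/K\ge-13/3 .$$

Since $q$ is a continuous function of the state, every solution eventually satisfies $-5\le q\le2$. Shift time so that this holds for all $t\ge0$.

*Step 4: convergence.* By (6), $\dot q=x(1-q)-x^*+\dot d$. Consider

$$V=\frac{\Phi(z)}K+F(q),\qquad F(q)=\begin{cases}-q-\log(1-q),&q\le0,\\ q^2/2+q^3/3,&q\ge0.\end{cases}$$

When $d=0$, the pair $(x,1-q)$ obeys an epidemic model with births, and $V$ is a modification of the Volterra-type Lyapunov function for such models [9]. We have $V\ge0$ and

$$\dot V=x\big[(1-q)F'(q)-q\big]-x^*\big[F'(q)-q\big]+F'(q)\dot d .$$

The first bracket equals $0$ for $q\le0$ and $-q^3$ for $q\ge0$. On $[-5,2]$ the second bracket is at least $q^2/6$, and $|F'(q)|\le3|q|$. Therefore

$$\dot V\le-\frac{x^*}{6}q^2+3|q||\dot d|.\tag{9}$$

Regard $\dot p=K(q-p-d)$ and $\dot\xi=-L\xi-pLa$ as a linear system on $\mathbb R\times\pi^\perp$ with input $q$. By (4), $\operatorname{Re}(1+H(s)+s/K)\ge1/2$ for $\operatorname{Re}s\ge0$. So this system is stable, and its transfer function from $q$ to $\dot d$, namely $sH/(1+H+s/K)$, is bounded there by $2\varepsilon$. In the norm of $L^2(0,t)$, it follows that $\|\dot d\|\le2\varepsilon\|q\|+C_*$.

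Integrating (9) and using $\varepsilon\le x^*/72$, we obtain

$$\frac{x^*}{12}\|q\|^2\le V(0)+3C_*\|q\| .$$

Hence $q\in L^2(0,\infty)$. Since $\dot q$ is bounded, $q\to0$. Stability of the linear system gives $(p,\xi)\to0$, and then $\phi=K(q-p-d)\to0$. ∎

The margin has the right order. For two agents with $\sigma_1+\sigma_2=1$, one finds $H(s)=h/(s+1)$ with $h=(\sigma_2-\sigma_1)(a_1-a_2)/K$, so $\varepsilon=|h|$. The Routh criterion applied to (3) gives instability for $h>x^*+(1+x^*)/K$. Taking $x^*<1$ and $K$ large shows that $c_0$ cannot exceed $1$.

## IV. Large Networks

We now fix the network and draw the attributions at random.

**Assumption 2.** For fixed $\kappa\ge1$ and $\rho_{\min}>0$, every agent has $\sigma_i\in[1/\kappa,\kappa]$ and $\rho_i\in[\rho_{\min},2)$. The $a_i$ are i.i.d. and positive, with mean $\bar a$ and a finite fourth moment. Their law does not depend on $n$. $\triangle$

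From here on, $C$ may depend on $\kappa$, $\rho_{\min}$ and the law of the attributions, but not on $n$ or the network. The events constructed below do not depend on the thresholds, so each result holds simultaneously for all admissible thresholds.

Write $\tilde a=a-\bar a\mathbf 1$. Independence and Chebyshev's inequality give

$$\|v^T\tilde a\|_{L^4}\le C\|v\|_2\quad(v\in\mathbb C^n),\qquad \mathbb P(K<\bar an/2)\le C/n.\tag{10}$$

Define

$$\mu(s)=s(sI+L^T)^{-1}\mathbf 1,\qquad U(s)=\tfrac1n\big[(I-L^T)\mu(s)-\mathbf 1\big].$$

We have $\mathbf 1^T\mu=n$ and $s(\mu-\mathbf 1)=-L^T\mu$. Consequently

$$KH(s)=(\mu(s)-\mathbf 1)^T\tilde a,\qquad (1+s)H(s)=\frac nK\,U(s)^T\tilde a.\tag{11}$$

### A. Reciprocal Networks

A network may have arbitrarily many time scales, and $H$ must be small on all of them at once. The next lemma makes this possible. Its estimate for real $s$ is an analogue of the bound on influence in [6].

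**Lemma 4.** *Let the network be $\kappa$-reciprocal, with $\sigma_i\in[1/\kappa,\kappa]$, and suppose that $\delta=(1+\ell)/n\le1$. Put $U_r=U(re^{2\pi i/3})$ for $r\in[0,\infty]$, with endpoint values defined by continuity. Then there is a continuous nondecreasing function $\tau:[0,\infty]\to[0,\kappa]$ such that*

$$\|U_r\|_2\le C\delta^{1/20},\qquad \|U_r-U_{r'}\|_2^2\le C|\tau(r)-\tau(r')| .$$

*Proof.* Let $m_i=g_i/\sigma_i\in[1/\kappa,\kappa^2n]$ and $\|v\|_m^2=\sum_im_i|v_i|^2$. For $i\ne j$ we have $m_iL_{ij}=-g_{ij}$. So $L$ is self-adjoint for this norm, and its spectrum lies in $[0,2\kappa]$.

Let $f_i=1/m_i$ and $G(s)=s(sI+L)^{-1}f$. With $\circ$ denoting the entrywise product,

$$\mu=m\circ G,\qquad nU=m\circ(I-L)G-\mathbf 1,$$

and

$$\|f\|_m^2\le\kappa n,\qquad \|m\circ v\|_2^2\le\kappa^2n\|v\|_m^2 .\tag{12}$$

For $|\arg s|\le5\pi/6$ and $\lambda\ge0$ we have $|s/(s+\lambda)|\le2$. Hence $\|U(s)\|_2\le C$ on this larger sector.

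Next let $s>0$. Then $\mu\ge0$, $\|\mu\|_1=n$ and $\|G\|_m\le\|f\|_m$. Put $\iota_j=\sum_i\sigma_i\omega_{ij}\mu_i$. Since $\sigma_i\omega_{ij}=g_{ij}/m_i\le\kappa/m_i$, the Cauchy–Schwarz inequality gives

$$\iota_j^2\le(\ell_j+\sigma_j)\,\kappa\sum_i\frac{\mu_i^2}{m_i}\le(\ell+\kappa)\kappa^2n\le C\delta n^2 .$$

The equation defining $\mu$ reads $(s+\sigma_j)\mu_j=s+\iota_j$, so $\mu_j\le1+\kappa\iota_j$. From $nU_j=(1-\sigma_j)\mu_j+\iota_j-1$ we obtain $\|U\|_\infty\le C\delta^{1/2}$ and $\|U\|_1\le C$. Thus $\|U(s)\|_2\le C\delta^{1/4}$ for $s>0$.

For a unit vector $v$, apply Hadamard's three-lines theorem to $v^TU(e^\zeta)$ on the strip $0\le\operatorname{Im}\zeta\le5\pi/6$. At height $2\pi/3$ it gives the bound $C(\delta^{1/4})^{1/5}$. This is the first claim.

For the second, let $f_\lambda$ be the spectral components of $f$, and define

$$\tau(r)=\frac1n\sum_{\lambda>0}\frac r{r+\lambda}\,\|f_\lambda\|_m^2 .$$

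Let $s=re^{2\pi i/3}$ and $s'=r'e^{2\pi i/3}$, with $r<r'$. By (5), for $\lambda>0$,

$$\Big|\frac{s'}{s'+\lambda}-\frac s{s+\lambda}\Big|\le\frac{4\lambda(r'-r)}{(r+\lambda)(r'+\lambda)}=4\Big(\frac{r'}{r'+\lambda}-\frac r{r+\lambda}\Big).$$

The last difference lies in $[0,1]$, so it bounds its own square. Hence $\|G(s')-G(s)\|_m^2\le16n(\tau(r')-\tau(r))$, and (12) completes the proof. ∎

**Theorem 2.** *Under Assumptions 1 and 2, a $\kappa$-reciprocal network is globally asymptotically stable with probability at least*

$$1-C\Big(\frac{1+\ell}{n}\Big)^{1/10}.$$

*Proof.* By enlarging $C$, we may assume that $\delta\le1$ and $\bar an\ge2$. The function $(1+s)H(s)$ is real rational, and it is bounded and analytic on $\Sigma$. By the maximum principle and (11),

$$\varepsilon_1=\frac nK\sup_r|U_r^T\tilde a| .$$

We use Kolmogorov's dyadic chaining. By Lemma 4, $U_r$ depends on $r$ only through $\tau(r)$. Rescaling the range of $\tau$, we can write $U_r^T\tilde a$ as a continuous process $X(\theta)$, $\theta\in[0,1]$. With $\gamma=\delta^{1/20}$, Lemma 4 and (10) give

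$$\|X(\theta)\|_{L^4}\le C\gamma,\qquad \|X(\theta)-X(\theta')\|_{L^4}\le C\min\big(\gamma,|\theta-\theta'|^{1/2}\big).$$

The maximum of the $2^h$ increments at dyadic level $h$ has $L^4$ norm at most $2^{h/4}$ times the bound for one increment. Therefore

$$\big\|\sup|X|\big\|_{L^4}\le C\gamma+C\sum_{h\ge1}2^{h/4}\min(\gamma,2^{-h/2})\le C\gamma^{1/2},$$

where the sum is split at $2^h=\gamma^{-2}$.

By Markov's inequality and (10), outside an event of probability $C\gamma^2=C\delta^{1/10}$ we have $K\ge\bar an/2\ge1$ and $\sup|X|\le c_0\rho_{\min}\bar a/2$. Then $\varepsilon\le c_0x^*$, and Theorem 1 applies. ∎

If the degrees of the graph lie between $d_{\min}$ and $d_{\max}$, then $\ell\le\kappa^2\min(d_{\max},n/d_{\min})$. Theorem 2 thus covers every sequence of connected graphs with $d_{\max}=o(n)$, including the usual small-world and scale-free families. It also covers every sequence with $d_{\min}\to\infty$.

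### B. Directed Networks

For general weights, let $w_t=e^{-L^Tt}\mathbf 1$ and $\Theta=\sup_{t\ge0}\|w_t\|_\infty$. Let $t_{\rm mix}$ be the least $t\ge1$ at which any two rows of $e^{-Lt}$ are within $\ell^1$ distance $1$. The following argument parallels [6, Theorem 2.5].

**Theorem 3.** *Under Assumptions 1 and 2, any network is globally asymptotically stable with probability at least $1-Ct_{\rm mix}\sqrt{\Theta/n}$.*

*Proof.* The vectors $\dot w_t$ and $\ddot w_t$ have zero sum, so $Kk(t)=\dot w_t^T\tilde a$ and $K\dot k(t)=\ddot w_t^T\tilde a$. Entrywise,

$$e^{-L^T}\ge e^{-\kappa}\big((1+\kappa)I-L^T\big),$$

and hence $|L^T|\le Ce^{-L^T}$. It follows that $\dot w_t$ and $\ddot w_t$ have sup norm at most $C\Theta$.

Their $\ell^1$ norms start below $Cn$, never increase, and shrink by at least half over every period $t_{\rm mix}$. Their Euclidean norms are therefore at most $C\sqrt{n\Theta}\,2^{-t/(2t_{\rm mix})}$. By (10),

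$$\mathbb E[K\varepsilon_2]\le Ct_{\rm mix}\sqrt{n\Theta}.$$

Markov's inequality, (10) and Theorem 1 now give the result, as in the proof of Theorem 2. ∎

## V. Unstable Networks

### A. Stars and Other Dominant Leaders

The center of a star satisfying Assumption 2 has net-influence of order $n$. The next theorem treats every network with such an agent, whether or not it is reciprocal.

**Theorem 4.** *Let Assumptions 1 and 2 hold, and let the attributions have unbounded support. For each $b>0$ there are $p_0>0$ and $n_0$ such that every network with $n\ge n_0$ and $\ell\ge bn$ is linearly unstable with probability at least $p_0$.*

*Proof.* Constants in this proof may also depend on $b$. Let $\ell_j\ge bn$, and put $A=2\bar a(\kappa+3)/b$. Choose $A'\ge\max(A,\bar a)$ so that the event $A\le a_j\le A'$ has positive probability. Call this probability $2p_0$, and condition on the event.

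The vectors $v_h=(L^T)^h\mathbf 1$ satisfy $\|v_h\|_1\le(2\kappa)^hn$. Hence

$$Y=\frac1n\sum_{h\ge1}(4\kappa)^{-h}\sum_i|v_{h,i}|\,a_i$$

has conditional mean at most $A'$. For large $n$, with conditional probability at least $1/2$, we have both $Y\le4A'$ and $\bar an/2\le K\le2\bar an$. We show that these bounds imply instability.

Since $\ell_i\ge-\kappa$ for all $i$,

$$k(0)=\frac1K\sum_i\ell_ia_i\ge\frac{bA}{2\bar a}-\kappa=3 .$$

The expansion $KH(s)=\sum_{h\ge1}(-s)^{-h}v_h^Ta$ and the bound on $Y$ give $k(0)\le C$ and

$$|H(s)-k(0)/s|\le C|s|^{-2}\qquad\text{for }|s|\ge8\kappa .$$

Let $\Omega=\sqrt{x^*K}$, which is of order $\sqrt n$. For bounded $\zeta$, (3) becomes

$$\Delta(i\Omega+\zeta)=i\Omega\big(2\zeta+x^*-k(0)\big)+O(1).$$

For large $n$, Rouché's theorem places a zero within $1/4$ of $\zeta=(k(0)-x^*)/2$. This number exceeds $1/2$, so the zero has positive real part. ∎

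Theorems 2 and 4 together give the main result.

**Corollary 1.** *Consider a sequence of $\kappa$-reciprocal networks with $n\to\infty$, under Assumptions 1 and 2, with attributions of unbounded support. The following are equivalent:*

1. *$\ell/n\to0$;*
2. *the equilibrium is globally asymptotically stable with probability tending to one;*
3. *the equilibrium is Lyapunov stable with probability tending to one.*

*Proof.* Theorem 2 shows that 1 implies 2, and 2 trivially implies 3. If 1 fails, then $\ell\ge bn$ along a subsequence for some $b>0$, and Theorem 4 contradicts 3. ∎

### B. The Directed Ring

Let $n=3N$ and $\omega_{i,i+1}=1$, with indices taken modulo $n$. Let $\sigma_i=1$ for $i\le N$ and $\sigma_i=2$ for $i>N$. Then $\ell_1=1$, $\ell_{N+1}=-1$, and every other agent has net-influence zero.

Directed rings are known to destabilize second-order consensus as they grow [10]. Here the ring with equal orientations is leaderless and stable at every size, so any instability is due to the one leader and the one follower.

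**Theorem 5.** *Under Assumption 2 with $\kappa\ge2$ and attributions of positive variance, this ring is linearly unstable with probability tending to one as $N\to\infty$.*

*Proof.* Put $J_j=\sigma_j(\mu_j(s)-1)$. The equation defining $\mu$ becomes $(1+s/\sigma_j)J_j=J_{j-1}+\ell_j$. With $A=(1+s)^{-N}$ and $B=(1+s/2)^{-2N}$, its solution is

$$J_j=\frac{1-B}{1-AB}(1+s)^{-j}\quad(1\le j\le N),$$

$$J_{N+j}=\frac{A-1}{1-AB}(1+s/2)^{-j}\quad(1\le j\le2N).$$

By (11), $KH(s)=\sum_jJ_j\tilde a_j/\sigma_j$.

Fix an odd positive integer $h$, and set $s=i\pi h/N+\zeta N^{-3/2}$, with $\zeta$ in a compact subset of the open right half-plane. All estimates below are uniform in $\zeta$. Both $A$ and $B$ equal $-1+\zeta N^{-1/2}+O(1/N)$. The two prefactors above are therefore $\sqrt N/\zeta+O(1)$ and $-\sqrt N/\zeta+O(1)$, respectively.

Write $(1+s)^{-j}=e^{-i\pi hj/N}\lambda^j$, where $\lambda=1+O(N^{-3/2})$. Let $S_j$ be the partial sums of $e^{-i\pi hj/N}\tilde a_j$. Summation by parts gives

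$$\Big|\sum_{j=1}^N(1+s)^{-j}\tilde a_j-S_N\Big|\le O(N^{-1/2})|S_N|+O(N^{-3/2})\sum_{j<N}|S_j| ,$$

and the right side has bounded expectation. The same argument applies to the second part of the ring. Define

$$Z_h=\frac1{\sqrt N}\Big[\sum_{j=1}^Ne^{-i\pi hj/N}\tilde a_j-\frac12\sum_{j=1}^{2N}e^{-i\pi hj/(2N)}\tilde a_{N+j}\Big],$$

which has bounded second moment. Substituting into (3), and using $K/N\to3\bar a$, we obtain

$$\frac{\Delta(s)}{x^*N}=3\bar a+\frac{Z_h}{\zeta}+o(1)\tag{13}$$

in probability, uniformly in $\zeta$ and in $x^*\in[\rho_{\min},2)$.

Fix $m$. The functions $\cos(\pi h\theta)$ are orthogonal on $[0,1]$. By the central limit theorem, the variables $\operatorname{Re}Z_h$ for $h=1,3,\dots,2m-1$ converge jointly to independent, centered, nondegenerate Gaussians.

Put $\zeta_h=-Z_h/(3\bar a)$. Given $\eta>0$, there is thus a $\vartheta>0$ with the following property. For large $N$, with probability at least $1-2^{-m}-\eta$, one of these $h$ has $\operatorname{Re}\zeta_h\ge\vartheta$ and $|\zeta_h|\le1/\vartheta$.

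The disc $|\zeta-\zeta_h|\le\vartheta/2$ then lies in a fixed compact subset of the open right half-plane. On its boundary, $|3\bar a+Z_h/\zeta|$ is bounded below by a positive constant. By (13) and Rouché's theorem, $\Delta$ has a zero with positive real part, except on an event of vanishing probability. Since $m$ and $\eta$ are arbitrary, the proof is complete. ∎

## VI. Discussion

For large reciprocal networks, the relevant question is whether any one agent is followed by a positive fraction of the population. Many leaders, including the hubs of a scale-free graph, are harmless with high probability, because their differing attributions cancel. A leader of net-influence proportional to $n$ has an attribution that does not cancel, and the feedback loop amplifies it when it is large enough.

The ring fails for another reason. Small fluctuations travel around it many times before they disperse, and they resonate with the resource. The unstable modes found in Theorem 5 are slow, with period of order $n$ and growth rate of order $n^{-3/2}$. Adding the reverse of every tie, with the same agents, restores global stability with high probability by Theorem 2.

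The results have limits. Necessity in Corollary 1 needs some spread in the attributions, since equal attributions give $H\equiv0$ on every network. Attributions that depend systematically on network position fall outside Assumption 2, although Theorem 1 applies to them when the resulting imbalance is small. We have not characterized stability for directed networks, and we have not optimized the exponent $1/10$. Finally, efforts may be negative, as in [1], and we do not bound transients in the sense of the sustainability criterion of [4].

## VII. Conclusion

This paper considered resource consumption by large populations with random attributions, and with orientations and thresholds in fixed positive ranges. For reciprocal networks, the leaderless condition $\ell=0$ can be replaced by $\ell=o(n)$ to obtain global asymptotic stability with high probability. For attributions of unbounded support, no weaker condition suffices. Without reciprocity, even a single leader of net-influence one can make the system unstable with high probability.
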